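# Tempering Without an Easy Temperature: Convex Interpolation Rules Out Mode Collapse in Idealized GAN Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallelly tempered generative adversarial network learns the laws of $\alpha X_1+(1-\alpha)X_2$ for all $\alpha\in[0,1]$, where $X_1,X_2$ are independent data points. We prove that this scheme excludes mode collapse even though every one of these laws can be severely multimodal. Our setting is the non-saturating loss with a population-optimal critic, with gradients taken with respect to the generator's output. The data have an arbitrary law in a ball of radius $R$, and Gaussian noise of scale $\sigma$ is added. If the generator has speed $L$ in $\alpha$, then near stationarity its loss is at most a polynomial in $R/\sigma$ times $(L+R)$ times its gradient norm, in every dimension. Implicit gradient steps that pass each generator to the next temperature reach any accuracy in polynomially many rounds, even from a collapsed start. The same steps without tempering can need exponentially many rounds. The guarantee comes from the independence of $X_1$ and $X_2$ and needs no isoperimetric assumption at any temperature.

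## 1 Introduction

The generator of a generative adversarial network (GAN; Goodfellow et al., 2014) receives information only through the critic's gradient at generated points. If it reproduces some modes of the data and omits distant ones, this gradient can be exponentially small. The available theory reflects this. Huang and Zhang (2023) proved qualitative convergence of an idealized GAN flow. Khrulkov et al. (2021) showed that the local rate of function-space training is governed by the spectral gap of the target, which is exponentially small for separated modes. A small relative Fisher information is likewise easy to reach but does not control mode weights (Wenliang and Kanagawa, 2020; Balasubramanian et al., 2022).

Sohn and Song (2024) proposed the parallelly tempered GAN (PTGAN) as a remedy. One network $G(Z,\alpha)$ learns the law of the Mixup-type interpolant $Q^\alpha=\alpha X_1+(1-\alpha)X_2$ (Zhang et al., 2018) at every temperature $\alpha$. They explain its success by bridges between modes. They support this with a two-component calculation and leave general targets open. The bridges, however, appear when $\alpha$ is averaged out, whereas the generator is conditioned on $\alpha$. At a fixed temperature, $K$ separated modes typically become $K^2$ separated modes.

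The tempering guarantees known to us do not cover this situation. They obtain correct mode weights from one easy distribution on the ladder, which either mixes quickly or is sampled directly (Ge et al., 2018; Guo et al., 2025; Han et al., 2025; Son, 2026). The same is true of tempered score matching (Qin and Risteski, 2024). A ladder of increasing Gaussian noise has such an easy end. Both ends of the PTGAN ladder are the target itself.

This work shows that convex interpolation succeeds nonetheless. We consider bounded data with Gaussian noise, the non-saturating loss, an optimal critic and gradients in function space. In this model we prove three things.

1. Each temperature, taken alone, can have a collapsed state with an exponentially small gradient (Proposition 2).
2. For every target, a generator that has moderate speed in $\alpha$ and a small gradient across temperatures is close to the target (Theorem 1 and Corollary 1). The constants are polynomial in $R/\sigma$. They do not depend on the dimension or on the number and weights of the modes.
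3. A parallel scheme of implicit gradient steps converges globally, at a geometric rate up to a controllable bias (Theorem 2). Without tempering, the same steps can be exponentially slow (Proposition 1).

The main inequality resembles space-time inequalities for kinetic equations (Cao et al., 2023; Li and Lu, 2026), in which transport compensates for a missing derivative. The convergence rates obtained there rest on a spatial functional inequality. Christie et al. (2023) removed metastability by adding a specially constructed mixing drift, whereas we only move the target. McBride et al. (2026) conjectured that a change of path cannot systematically remove the metastability of local gradient dynamics. Theorem 2 gives a path that does so in the learning problem. Since this path is built from draws of the target, it does not yield a sampler for an unnormalized density.

Section 2 sets up the model and shows the failure of untempered training. Section 3 examines the tempered distributions and describes the mechanism. Section 4 states the main results, and Section 5 discusses their limits. All proofs are in the Supplementary Material (SM).

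## 2 Estimation Mechanism of the Non-Saturating GAN

### 2.1 Loss and gradient

Let $X_1,X_2$ be independent with law $p_X$ on $\mathbb R^d$, and let $\xi\sim N(0,I_d)$ be independent of them. We assume the following throughout.

- **(A1) Bounded data:** $\|X_1\|\le R$.
- **(A2) Instance noise:** the real sample at temperature $\alpha$ is $Y_\alpha=Q^\alpha+\sigma\xi$, where $0<\sigma\le R$.

Write $\kappa=R/\sigma$, and let $\pi_\alpha$ denote both the law and the density of $Y_\alpha$. The target is $\pi_1=\pi_0=p_X*N(0,\sigma^2I_d)$. The law $p_X$ may be discrete, singular or empirical. The letters $C,c$ denote positive universal constants.

Let $\rho$ be a generated law with density ratio $h=d\rho/d\pi_\alpha$. The optimal logistic critic is $D^*=1/(1+h)$, and the non-saturating update moves generated points along $\nabla\log D^*$. This is gradient descent on the following divergence (Arjovsky and Bottou, 2017):
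$$
F_\alpha(\rho)=2\,\mathrm{KL}\Big(\frac{\rho+\pi_\alpha}{2}\,\Big\|\,\pi_\alpha\Big)=\int f(h)\,d\pi_\alpha,\qquad f(x)=(1+x)\log\frac{1+x}{2}-x+1 .
$$
By Pinsker's inequality and convexity,
$$
d_{\rm TV}(\rho,\pi_\alpha)^2\le F_\alpha(\rho)\le \mathrm{KL}(\rho\|\pi_\alpha).\tag{1}
$$

**Definition 1.** Let $\lambda(x)=x-\log(1+x)$. The *gradient norm* of $\rho$ at temperature $\alpha$ is
$$
\epsilon_\alpha(\rho)=\sup\Big\{\int\lambda(h)\,\mathrm{div}(\pi_\alpha\zeta)\,dy:\ \zeta\in C_c^\infty(\mathbb R^d;\mathbb R^d),\ \int\|\zeta\|^2d\rho\le1\Big\}.
$$
If $\rho$ has no density, set $F_\alpha(\rho)=\epsilon_\alpha(\rho)=\infty$.

The weak form avoids smoothness assumptions. For a positive $C^1$ ratio $h$, integration by parts gives
$$
\epsilon_\alpha(\rho)^2=\int\|\nabla\log D^*\|^2d\rho\le\int\|\nabla\log h\|^2d\rho .\tag{2}
$$
Thus $\epsilon_\alpha^2$ is the second moment of the gradient that the critic sends to a generated sample.

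An *implicit gradient step* of size $\gamma$ at temperature $\alpha$, anchored at a generator $G'$, minimizes
$$
J(G)=F_\alpha(p_{G(Z)})+\frac1{2\gamma}\mathbf E\|G(Z)-G'(Z)\|^2\tag{3}
$$
over measurable maps $G$. It is the backward Euler form of the non-saturating update, as in Jordan et al. (1998).

### 2.2 Slow estimation under severe multimodality

The *two-point example* has $d=1$, $p_X=(\delta_{-R}+\delta_R)/2$ and $\kappa\ge7$.

**Proposition 1.** *In the two-point example, start from $\rho^{(0)}=N(R,\sigma^2)$. Iterate (3) at $\alpha=1$ with $\gamma=\sigma^2/\kappa^2$, anchoring each step at the previous iterate. Then $d_{\rm TV}(\rho^{(t)},\pi_1)\ge1/3$ for all $t\le e^{\kappa^2/8}/20$.*

The same bound applies if all temperatures are trained separately. Any benefit of tempering must therefore come from a link between temperatures.

## 3 Tempered Distributions at a Fixed Temperature

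### 3.1 Persistence of multimodality

Let $\rho_\alpha$ be the law of $G(Z,\alpha)$. As in PTGAN, draw the temperature from $p_\alpha=r\delta_1+(1-r)\mathrm{Unif}(0,1)$, with $0<r<1$. For a generator that is absolutely continuous in $\alpha$, define its loss, gradient norm and speed by
$$
\mathcal F=\int F_\alpha(\rho_\alpha)\,dp_\alpha,\qquad
\mathcal E^2=\int\epsilon_\alpha(\rho_\alpha)^2\,dp_\alpha,\qquad
L^2=\mathbf E\int_0^1\|\partial_\alpha G(Z,\alpha)\|^2d\alpha .
$$

**Proposition 2.** *Consider the two-point example.*

*(i) For every $\alpha\in[0,1]$ there is a law $\rho$ with $d_{\rm TV}(\rho,\pi_\alpha)\ge1/3$ and $\sigma\epsilon_\alpha(\rho)\le4\kappa e^{-\kappa^2/36}$.*

*(ii) For every $\delta\in[e^{-\kappa^2/18},1/6]$ there is a generator with $G(\cdot,\alpha)=G(\cdot,1-\alpha)$ such that*
$$
L\le R/\sqrt\delta,\qquad \sigma\mathcal E\le5\kappa\sqrt\delta,\qquad d_{\rm TV}(\rho_1,\pi_1)\ge1/3 .
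$$

So no temperature is easy, and a small $\mathcal E$ alone certifies nothing. Part (ii) also identifies the quantity to look at. For $\theta<1$, no bound on $d_{\rm TV}^2$ by $(L+R)^\theta\mathcal E$ can hold with a prefactor polynomial in $\kappa$. Section 4 proves the bound with $\theta=1$.

### 3.2 Coverage of pairs

Call $m_\alpha(X_1,X_2)=\mathbf E[(d\rho_\alpha/d\pi_\alpha)(Y_\alpha)\mid X_1,X_2]$ the *coverage* of the pair $(X_1,X_2)$. It has mean one, and it is near zero when the generator omits the mode containing $Q^\alpha$.

If the gradient is small, the density ratio is nearly constant within each mode. The coverage of a pair then stays the same when its mode moves, splits or merges with another. To change it, the generator must carry mass between modes, and this costs a definite amount of $(L+R)\mathcal E$. Hence $m_0\approx m_1$ when that product is small.

Now $m_0$ depends only on $X_2$, and $m_1$ depends only on $X_1$. Two independent variables that are nearly equal are nearly constant. So the coverage is nearly one everywhere. The proof makes this argument quantitative without defining modes.

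## 4 Parallel Estimation

### 4.1 Stationary generators do not collapse

We first treat a finite ladder of temperatures.

**Theorem 1.** *Assume (A1–2). Let $0=\alpha_0<\dots<\alpha_M=1$ have gaps at most $3/M$. Let $G_0,\dots,G_M$ be random vectors on a common probability space, with laws $\rho_j$, and put $\epsilon_j=\epsilon_{\alpha_j}(\rho_j)$. Define*
$$
\bar L^2=M\sum_{j=1}^M\mathbf E\|G_j-G_{j-1}\|^2,\qquad \bar\epsilon^2=\frac1M\sum_{j=0}^M\epsilon_j^2,
$$
$$
B=\kappa^3(\bar L+R)\,\bar\epsilon+\frac{\kappa^4(\bar L+R)^2}{\sigma^2M}.
$$
*Then for every $j$,*
$$
d_{\rm TV}(\rho_j,\pi_{\alpha_j})^2\le C(\sigma^2\epsilon_j^2+B),\qquad
\mathrm{KL}(\rho_j\|\pi_{\alpha_j})\le C\kappa^2(\sigma^2\epsilon_j^2+B).
$$

Refining the ladder gives the statement for PTGAN.

**Corollary 1.** *Assume (A1–2). Let $G$ be absolutely continuous in $\alpha$, with $L<\infty$, $\rho_0=\rho_1$ and $\sigma\mathcal E\le1$. Then*
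$$
\mathcal F\le\frac{C\kappa^5(L+R)}{\sqrt{1-r}}\,\mathcal E,\qquad
d_{\rm TV}(\rho_1,\pi_1)^2\le C\Big(\frac{\sigma^2\mathcal E^2}{r}+\frac{\kappa^3(L+R)}{\sqrt{1-r}}\,\mathcal E\Big).
$$

The first inequality has the form satisfied by a convex function on a bounded set: the excess loss is at most a diameter times the gradient norm.

**Remark 1.** The generators of Sohn and Song (2024) meet both structural conditions. They receive $\alpha$ through $1-2|\alpha-1/2|$, so $\rho_0=\rho_1$. Their speed $L$ is at most twice the product of the layer norms and the Lipschitz constants of the activations. Thus, for fixed $r$ and a polynomial bound on this product, a collapsed generator receives a gradient of at least inverse polynomial size.

Taking the generator to be the interpolant of a second distribution shows that the scores of the interpolants determine the mode weights stably.

**Corollary 2.** *Let $\pi_\alpha,\pi'_\alpha$ arise from two data laws satisfying (A1–2) with the same $R$ and $\sigma$. Then*
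$$
d_{\rm TV}(\pi_1,\pi_1')^2\le C\kappa^3R\Big(\int_0^1\!\!\int\|\nabla\log\pi_\alpha-\nabla\log\pi'_\alpha\|^2\,d\pi_\alpha\,d\alpha\Big)^{1/2}.
$$

### 4.2 Global convergence by passing generators along the ladder

Corollary 1 does not say that training keeps $L$ moderate. We now link the temperatures in a way that controls the speed and the gradient together.

Let $\alpha_j=j/M$ with $j$ taken modulo $M$, which is consistent because $\pi_0=\pi_1$. In round $t$, perform the following update for all $j$ in parallel:

> Obtain $G_j^{(t)}$ by one step (3) at temperature $\alpha_j$, anchored at $G_{j-1}^{(t-1)}$.

The only difference from separate training is the index of the anchor. The one-way motion is in the spirit of non-reversible parallel tempering (Syed et al., 2022).

Steps may be inexact. Put $W^2=\mathbf E\|G(Z)-G'(Z)\|^2$. A step has *accuracy* $\eta\ge0$ if
$$
J(G)\le\inf J+\gamma\eta^2\qquad\text{and}\qquad\epsilon_\alpha(p_{G(Z)})\le W/\gamma+\eta .\tag{4}
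$$
Exact minimizers exist and have accuracy $0$ (SM A.4).

**Theorem 2.** *Assume (A1–2), and let $\gamma=\sigma^2/\kappa^2$. Suppose that the initial generators have finite second moments and losses at most $F^{(0)}<\infty$, and that every step has accuracy $\eta$. Then for all $t$ and $j$, the law $\rho_j^{(t)}$ of $G_j^{(t)}(Z)$ satisfies*
$$
d_{\rm TV}(\rho_j^{(t)},\pi_{\alpha_j})^2\le F_{\alpha_j}(\rho_j^{(t)})\le C\Big\{F^{(0)}\exp\Big(-\frac{ct}{\kappa^5M}\Big)+\frac{\kappa^9}{M}+\kappa^3M\sigma^2\eta^2\Big\}.
$$

For $\delta\in(0,1)$, take $M=\lceil\kappa^9/\delta\rceil$ and $\sigma\eta\le\delta/\kappa^6$. Every iterate after $C\kappa^{14}\delta^{-1}\log(2+F^{(0)}/\delta)$ rounds then has loss at most $C\delta$. The fully collapsed start $N(x_0,\sigma^2I_d)$ with $\|x_0\|\le R$ has $F^{(0)}\le2\kappa^2$. Proposition 1 uses the same loss, step size and type of start, so the gain is exponential in $\kappa^2$.

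**Remark 2.** Added noise is unnecessary if the data are a Gaussian location mixture, $X=U+\sigma\xi$ with $\|U\|\le R/\sqrt2$. Put $s_\alpha^2=\alpha^2+(1-\alpha)^2$. Then $Q^\alpha/s_\alpha$ has the law of $q_\alpha+\sigma\xi$, where $q_\alpha=(\alpha U_1+(1-\alpha)U_2)/s_\alpha$. This path satisfies (5) in the SM, which is all that the proofs use. The results of this section therefore hold for these rescaled interpolants, with the data law itself as the target.

## 5 Discussion

Convex interpolation prevents collapse by pairing each mode with an independent draw of all the modes. A generator that is locally correct and regular in $\alpha$ must carry its mode weights from one end of the path to the other. Only the correct weights are consistent at both ends.

The model is idealized. We do not treat the Wasserstein critic, the coherency penalty of PTGAN, or the estimation of the critic from finitely many samples. A small gradient with respect to network weights need not make $\mathcal E$ small. Theorem 2 counts function-space steps, and it concerns the shifted update and not ordinary descent on shared weights. The first power of $L$ in Corollary 1 is necessary by Proposition 2, but we do not claim that the powers of $\kappa$ are optimal.

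---

# Supplementary Material (SM)

## A Proof

**Notation.** By rescaling we take $\sigma=1$, so that $R=\kappa\ge1$. The symbols $\lesssim$ and $\asymp$ hide universal constants. Write $\omega=(X_1,X_2)$, with law $P$, and $q_\alpha(\omega)=Q^\alpha$. Sections A.1–A.4 use only the following:
$$
\alpha\mapsto q_\alpha\text{ is }C^1,\qquad\|q_\alpha\|\le R,\qquad\|\dot q_\alpha\|\le2R,\qquad q_0,q_1\text{ are i.i.d.}\tag{5}
$$
Let $\varphi$ be the standard normal density. The posterior density of $\omega$ given $Y_\alpha=y$, relative to $P$, is $\ell_\alpha(\omega,y)=\varphi(y-q_\alpha(\omega))/\pi_\alpha(y)$. The coverage of $\rho=h\pi_\alpha$ is
$$
m(\omega)=\int\ell_\alpha(\omega,y)\,\rho(dy)=\mathbf E[h(Y_\alpha)\mid\omega].
$$
We write $\|\cdot\|_2$ for the $L^2$ norm of a function of $(\omega,\xi)$.

We use two classical inequalities (Gross, 1975). For $\nu=N(x,I_d)$ and $u\in H^1(\nu)$,
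$$
\mathrm{Var}_\nu(u)\le\int\|\nabla u\|^2d\nu,\qquad\int u^2\log\frac{u^2}{\int u^2d\nu}\,d\nu\le2\int\|\nabla u\|^2d\nu .\tag{6}
$$

### A.1 Key lemmas

For nonnegative arguments, define
$$
g(x)=\frac{x^{3/2}}{1+x},\qquad\Psi(a,b)=\frac{a-b}{1+a+b},\qquad\Gamma(m,n)=\int_n^m\Psi(g(x),g(n))\,dx .
$$
The function $g$ is an increasing bijection of $[0,\infty)$ with $g(1)=1/2$. It satisfies
$$
g(x)\le\sqrt x\le g(x)+\tfrac12,\qquad\tfrac12\le\frac{xg'(x)}{g(x)}\le\tfrac32 .\tag{7}
$$

**Lemma 1.**

*(i) If $H\ge0$ is integrable, then $\mathbf E(g(H)-g(\mathbf EH))^2\lesssim\mathrm{Var}\,g(H)$. If $\mathbf EH=1$, then also $(\mathbf E|H-1|)^2\lesssim\mathrm{Var}\,g(H)$.*

*(ii) $\Gamma$ is convex in $m$, and $(g(m)-g(n))^2/54\le\Gamma(m,n)\le|m-n|$.*

*(iii) $\sqrt x\,|\Psi(a,b)-\Psi(g(x),b')|\le2(|a-g(x)|+|b-b'|)$.*

*Proof.* (i) For $x<x'$, (7) gives $(x/x')^{3/2}\le g(x)/g(x')\le(x/x')^{1/2}$. Hence $g(x')-g(x)\asymp(x'-x)g(x')/x'$. Since $\max(x,z)\asymp z+|x-z|$, it follows that
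$$
(g(x)-g(z))^2\asymp\Theta_z(|x-z|),\qquad\Theta_z(t)=\frac{t^2(t+z)}{(1+t+z)^2}.
$$
The ratio $\Theta_z(t)/t$ is nondecreasing, and $\Theta_z(2t)\le8\Theta_z(t)$. A variable $T\ge0$ with mean $t_0$ has $\mathbf E[T1_{T\ge t_0/2}]\ge t_0/2$, so $\mathbf E\Theta_z(T)\ge\Theta_z(t_0/2)\ge\Theta_z(t_0)/8$. Therefore
$$
(g(\mathbf EH)-g(z))^2\lesssim\Theta_z(\mathbf E|H-z|)\lesssim\mathbf E(g(H)-g(z))^2 .
$$
Choosing $g(z)=\mathbf Eg(H)$ proves the first claim. The second follows from the first and the case $z=1$, because $\Theta_1(t)\gtrsim t^2$ on $[0,2]$.

(ii) The integrand is increasing in $x$ and bounded by one in absolute value. This gives convexity and the upper bound. Put $a=g(m)$ and $b=g(n)$, and substitute $u=g(x)$. By (7), $(1+g)g'\le9/4$, so
$$
\Gamma(m,n)\ge\frac49\int_{\min(a,b)}^{\max(a,b)}|u-b|\,\frac{1+u}{1+u+b}\,du .
$$
On the half of the interval adjacent to $b$ we have $u\ge b/2$, so the fraction is at least $1/3$. That half contributes at least $\frac49\cdot\frac13\cdot\frac18(a-b)^2$.

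(iii) Direct subtraction gives $|\Psi(a,b)-\Psi(a',b')|\le2(|a-a'|+|b-b'|)/(1+a'+b')$. Take $a'=g(x)$ and use (7). ∎

The next lemma expresses the known principle that a small gradient implies equilibrium within modes (compare Cheng et al., 2023).

**Lemma 2.** *Let $\rho=h\pi_\alpha$ have coverage $m$ and $\epsilon=\epsilon_\alpha(\rho)<\infty$. Then*

*(i) $\|g(h(Y_\alpha))-g(m)\|_2\lesssim\epsilon$;*

*(ii) $\mathrm{KL}(\rho\|\pi_\alpha)\lesssim\epsilon^2+R^2\,\mathrm{Var}\,g(h(Y_\alpha))\le\epsilon^2+R^2$.*

*Proof.* By Definition 1 and the Riesz representation theorem, $\nabla\lambda(h)=hb$ in distributions for some field $b$ with $\|b\|_{L^2(\rho)}=\epsilon$. In particular $\lambda(h)\in W^{1,1}_{\rm loc}$. The function $\Xi=g\circ\lambda^{-1}$ satisfies $\Xi'(\lambda(x))\le\frac32x^{-1/2}$. Apply the Sobolev chain rule to the Lipschitz function $\Xi(\max(\cdot,\tau))$ and let $\tau\downarrow0$. This gives $\|\nabla g(h)\|\le\frac32\sqrt h\,\|b\|$. Hence
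$$
\int\|\nabla g(h)\|^2d\pi_\alpha\le\tfrac94\epsilon^2,\qquad\int g(h)^2d\pi_\alpha\le1 .\tag{8}
$$

(i) Conditionally on $\omega$, apply Lemma 1(i) to $H=h(Y_\alpha)$, and then the first inequality of (6). Average over $\omega$ and use (8).

(ii) Put $v=g(h)-1/2$ and $A=\int v^2d\pi_\alpha\le5/4$. We may assume $A>0$. Let $\nu=N(\mathbf Eq_\alpha,I_d)$ and $w=d\pi_\alpha/d\nu$. Jensen's inequality gives $\log w\ge-R^2/2$. Also $\nabla\log w(y)=\mathbf E[q_\alpha\mid Y_\alpha=y]-\mathbf Eq_\alpha$ has norm at most $2R$. The second inequality of (6), applied to $v\sqrt w$, yields
$$
\int v^2\log(v^2/A)\,d\pi_\alpha\le4\int\|\nabla v\|^2d\pi_\alpha+\tfrac92R^2A .
$$
Comparing the two sides near $h=0,1,\infty$ shows that $h\log h-h+1\lesssim v^2(1+\log_+v^2)$. Moreover $v^2\log_+v^2\le v^2\log(v^2/A)+A+v^2$. Thus $\mathrm{KL}(\rho\|\pi_\alpha)\lesssim\epsilon^2+R^2A$. Finally, Lemma 1(i) and (8) give $A\lesssim\mathrm{Var}\,g(h(Y_\alpha))\le1$. ∎

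A function of $\omega$ that can be predicted from $Y_\alpha$ can also be predicted at nearby temperatures.

**Lemma 3.** *For $a\in L^2(P)$ let $V_\alpha(a)=\|a-\mathbf E[a\mid Y_\alpha]\|_2$. Then $V_\beta(a)\le e^{2R^2|\beta-\alpha|}V_\alpha(a)$.*

*Proof.* By density we may take $a$ bounded. Put $\bar a(y)=\mathbf E[a\mid Y_\alpha=y]$. Then $\nabla\bar a(y)=\mathrm{Cov}(a,q_\alpha\mid Y_\alpha=y)$, so
$$
\|\nabla\bar a(y)\|^2\le R^2\,\mathrm{Var}(a\mid Y_\alpha=y).
$$
Since conditional expectation is the best predictor,
$$
V_\beta(a)\le V_\alpha(a)+\|\bar a(Y_\beta)-\bar a(Y_\alpha)\|_2 .
$$
The last term is at most $2R^2\|a\|_\infty|\beta-\alpha|$, so $\alpha\mapsto V_\alpha(a)$ is Lipschitz. Divided by $|\beta-\alpha|$, that term tends to $\|\dot q_\alpha\cdot\nabla\bar a(Y_\alpha)\|_2\le2R^2V_\alpha(a)$ as $\beta\to\alpha$ from either side. Thus $|\partial_\alpha V_\alpha(a)|\le2R^2V_\alpha(a)$ almost everywhere. Apply Grönwall's inequality. ∎

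**Lemma 4.** *Let $G\sim\rho=h\pi_\alpha$ have coverage $m$ and $\epsilon=\epsilon_\alpha(\rho)<\infty$. Let $G'$, on the same probability space, have coverage $m'$ at temperature $\beta$. For functions $\psi(\omega)$ and $\chi(y)$ with values in $[-1,1]$, put*
$$
s^2=\mathbf E\big[h(Y_\alpha)(\psi-\chi(Y_\alpha))^2\big],\qquad u=(\mathbf E\|G-G'\|^2)^{1/2}+(R+\epsilon)|\beta-\alpha| .
$$
*Then $|\mathbf E[\psi(m-m')]|\lesssim Rus+R^2u^2$.*

*Proof.* Write $\ell=\ell_\alpha(\cdot,G)$, $\ell'=\ell_\beta(\cdot,G')$ and $H^2=\mathbf E\int(\sqrt\ell-\sqrt{\ell'})^2dP$. Both posteriors integrate to one, so
$$
\mathbf E[\psi(m-m')]=\mathbf E\int(\psi-\chi(G))(\ell-\ell')\,dP .
$$
Use $\ell-\ell'=2\sqrt\ell(\sqrt\ell-\sqrt{\ell'})-(\sqrt\ell-\sqrt{\ell'})^2$ and the Cauchy–Schwarz inequality. The absolute value is then at most $2Hs+2H^2$. It remains to prove $H\lesssim Ru$.

Along a smooth path of posteriors, the $L^2(P)$ speed of $\sqrt\ell$ is half the posterior standard deviation of the derivative of $\log\varphi(y-q)$. For unit-speed motion in $y$, it is at most $R/2$. For motion in the temperature $\tau$ at fixed $y$, it is at most $\frac12\Lambda_\tau(y)^{1/2}$, where
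$$
\Lambda_\tau(y)=\mathbf E[(\dot q_\tau\cdot\xi)^2\mid Y_\tau=y].
$$
Move first from $(\alpha,G)$ to $(\beta,G)$, and then to $(\beta,G')$. This gives
$$
H\le\tfrac12|\beta-\alpha|\sup_\tau\Big(\int\Lambda_\tau\,d\rho\Big)^{1/2}+\tfrac R2(\mathbf E\|G-G'\|^2)^{1/2}.
$$
Jensen's inequality and $\|\dot q_\tau\|\le2R$ give $\int e^{\Lambda_\tau/(16R^2)}d\pi_\tau\le\sqrt2$. Joint convexity gives $\int\pi_\alpha^2/\pi_\tau\le\mathbf Ee^{\|q_\alpha-q_\tau\|^2}\le e^{4R^2}$. By Cauchy–Schwarz, $\log\int e^{\Lambda_\tau/(32R^2)}d\pi_\alpha\le2R^2+1$. The entropy inequality $\int U\,d\rho\le\mathrm{KL}(\rho\|\pi_\alpha)+\log\int e^Ud\pi_\alpha$ and Lemma 2(ii) now yield
$$
\int\Lambda_\tau\,d\rho\lesssim R^2(R^2+\epsilon^2).
$$
Hence $H\lesssim Ru$. ∎

### A.2 Theorem 1

We may assume that $\epsilon_j$ and $B$ are finite. Let $h_j=d\rho_j/d\pi_{\alpha_j}$. By Lemmas 1(i) and 2(ii), it suffices to show
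$$
\mathrm{Var}\,g(h_j(Y_{\alpha_j}))\lesssim\epsilon_j^2+B .\tag{9}
$$
The left side is at most one, and $B\ge1$ if $\bar\epsilon>1$ or $M<R^2$. So assume $\bar\epsilon\le1$ and $M\ge R^2$.

Let $m_j$ be the coverage of $\rho_j$, and put $a_j=g(m_j)\in L^2(P)$. To the edge $\{k-1,k\}$ attach
$$
e_k=\epsilon_{k-1}+\epsilon_k,\qquad u_k=(\mathbf E\|G_k-G_{k-1}\|^2)^{1/2}+\frac{R+e_k}{M},\qquad c_k=Ru_ke_k+R^2u_k^2 .
$$
We have $\sum_ke_k^2\le4M\bar\epsilon^2$ and $\sum_ku_k^2\lesssim(\bar L+R)^2/M$. By Cauchy–Schwarz,
$$
\sum_kc_k\lesssim B/R^2 .\tag{10}
$$

Split the $M$ edges into $N\le3R^2$ consecutive blocks, each with at most $\lfloor M/R^2\rfloor$ edges. Adjacent blocks share an index. Temperatures within one block differ by at most $3/R^2$.

**Step 1: within a block.** Let $i$ be an index of the block with the smallest $\epsilon_i$. Let $j\ne i$ be another index of the block, and let $j'$ be its neighbor in the direction of $i$. Put
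$$
\psi=\Psi(a_j,a_i),\qquad\chi(y)=\Psi\big(g(h_j(y)),\,\mathbf E[a_i\mid Y_{\alpha_j}=y]\big).
$$
Lemmas 3 and 2(i) give
$$
V_{\alpha_j}(a_i)\le e^6V_{\alpha_i}(a_i)\le e^6\|a_i-g(h_i(Y_{\alpha_i}))\|_2\lesssim\epsilon_i\le\epsilon_j .
$$
Together with Lemmas 1(iii) and 2(i), this shows
$$
\mathbf E\big[h_j(Y_{\alpha_j})(\psi-\chi(Y_{\alpha_j}))^2\big]\le8\|a_j-g(h_j(Y_{\alpha_j}))\|_2^2+8V_{\alpha_j}(a_i)^2\lesssim\epsilon_j^2 .
$$
The function $\psi$ is the derivative of $\Gamma(\cdot,m_i)$ at $m_j$. By convexity, and by Lemma 4 with $G=G_j$ and $G'=G_{j'}$,
$$
\mathbf E\Gamma(m_j,m_i)-\mathbf E\Gamma(m_{j'},m_i)\le\mathbf E[\psi(m_j-m_{j'})]\lesssim c_{\max(j,j')}.
$$
Sum these inequalities outward from $i$, where $\Gamma(m_i,m_i)=0$. Lemma 1(ii) and the triangle inequality give, for any two indices $j,l$ of the block,
$$
\|a_j-a_l\|_2^2\lesssim\sum_{\text{edges }k\text{ of the block}}c_k .
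$$

**Step 2: along the ladder.** Chain the blocks by the triangle inequality and apply Cauchy–Schwarz. By (10), for all $j$,
$$
\|a_j-a_0\|_2^2\lesssim N\sum_kc_k\lesssim B .\tag{11}
$$

**Step 3: independence.** The variable $a_0$ is a function of $q_0$, and $a_M$ is a function of $q_1$. They are independent, so
$$
\mathrm{Var}(a_0)\le\mathrm{Var}(a_M-a_0)\lesssim B .
$$
Finally,
$$
\|g(h_j(Y_{\alpha_j}))-\mathbf Ea_0\|_2\le\|g(h_j(Y_{\alpha_j}))-a_j\|_2+\|a_j-a_0\|_2+\sqrt{\mathrm{Var}(a_0)}\lesssim\epsilon_j+\sqrt B ,
$$
by Lemma 2(i) and (11). This proves (9). ∎

### A.3 Corollaries 1 and 2

Write $\epsilon(\alpha)=\epsilon_\alpha(\rho_\alpha)$ and $I=\int_0^1\epsilon(\alpha)^2d\alpha$. The integrand is measurable, because densities can be chosen jointly measurable and the supremum in Definition 1 can be taken over a countable family. Suppose that $L$, $I$, $\epsilon(0)$ and $\epsilon(1)$ are finite. Fix $\alpha$ with $\epsilon(\alpha)<\infty$.

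For $n\ge4$, choose in each interval $((k-1)/n,k/n)$ a point where $\epsilon^2$ is at most its average over that interval. Add the points $0$, $\alpha$ and $1$. The resulting ladder has $n+1\le M\le n+2$ and gaps at most $3/M$. By Cauchy–Schwarz $\bar L^2\le3L^2$, and $\limsup_n\bar\epsilon^2\le I$. Letting $n\to\infty$ in Theorem 1 gives
$$
d_{\rm TV}(\rho_\alpha,\pi_\alpha)^2+R^{-2}\,\mathrm{KL}(\rho_\alpha\|\pi_\alpha)\lesssim\epsilon(\alpha)^2+R^3(L+R)\sqrt I .\tag{12}
$$

For Corollary 1, we have $\epsilon(0)^2=\epsilon(1)^2\le\mathcal E^2/r$ and $I\le\mathcal E^2/(1-r)$. Taking $\alpha=1$ in (12) gives the second claim. For the first, integrate (12) against $p_\alpha$, and use (1) and $\mathcal E^2\le\mathcal E$.

For Corollary 2, regard $\pi'_\alpha$ as the target and $Y_\alpha$ as the generator, so that $L\le2R$. The score difference is a difference of two posterior means in the ball of radius $R$. Hence $\epsilon(\alpha)\le2R$ for all $\alpha$, by (2). Let $\mathcal J$ be the double integral in the statement, so $I\le\mathcal J$. We may assume $\mathcal J<1$.

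Take $\tau\in(\sqrt{\mathcal J},1)$. Some $\alpha\ge1-\tau/R$ has $\epsilon(\alpha)^2\le R\mathcal J/\tau\le R\tau$. Comparing Gaussians conditionally on $\omega$ gives $d_{\rm TV}(\pi_\alpha,\pi_1)\le R(1-\alpha)\le\tau$, and likewise for $\pi'$. Thus (12) yields $d_{\rm TV}(\pi_1,\pi'_1)^2\lesssim R^4\tau$. Let $\tau\downarrow\sqrt{\mathcal J}$. ∎

### A.4 Theorem 2

**Exact steps.** Let the law $\rho'$ of the anchor have a density and a finite second moment. By Brenier (1991), every law $\rho$ with a finite second moment is the image of $\rho'$ under a map of quadratic cost $W_2^2(\rho,\rho')$. So (3) is equivalent to minimizing $F_\alpha(\rho)+W_2^2(\rho,\rho')/(2\gamma)$ over laws. This functional is finite at $\pi_\alpha$, is weakly lower semicontinuous and has tight sublevel sets. Hence it has a minimizer $\rho=h\pi_\alpha$.

Let $\zeta$ be admissible in Definition 1. For small $|s|$, let $\rho_s$ be the image of $\rho$ under $y\mapsto y+s\zeta(y)$, and put
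$$
K_s(y)=\frac{\pi_\alpha(y+s\zeta(y))\det(I+s\nabla\zeta(y))}{\pi_\alpha(y)} .
$$
A change of variables gives $F_\alpha(\rho_s)=\int K_sf(h/K_s)\,d\pi_\alpha$. Since $f(x)-xf'(x)=f(0)-\lambda(x)$ grows at most linearly, dominated convergence gives
$$
\partial_sF_\alpha(\rho_s)\big|_{s=0}=-\int\lambda(h)\,\mathrm{div}(\pi_\alpha\zeta)\,dy .
$$
Minimality implies $F_\alpha(\rho_s)+(W+|s|)^2/(2\gamma)\ge F_\alpha(\rho)+W^2/(2\gamma)$. Letting $s\downarrow0$ shows $\epsilon_\alpha(\rho)\le W/\gamma$. This is (4) with $\eta=0$.

**Energy inequality.** Now $\gamma=R^{-2}$. Every iterate lies on a diagonal $t\mapsto G^{(t)}_{j_0+t}$. Fix one diagonal. Let $\Phi_t$ be its loss in round $t$, and let $W_t$ be the displacement in that round.

Consider a step from $\alpha$ to $\beta=\alpha+1/M$. Apply the Markov kernel given by the law of $Y_\beta$ conditional on $Y_\alpha$ to the law of the anchor. This kernel maps $\pi_\alpha$ to $\pi_\beta$, so by data processing it does not increase the loss. It moves almost every point by at most $2R/M$. Using the resulting law as a competitor in (4) gives
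$$
\Phi_t+\frac{R^2W_t^2}{2}\le\Phi_{t-1}+\frac bM,\qquad b=\frac{2R^4}{M}+\frac{M\eta^2}{R^2}.\tag{13}
$$

**Contraction over two cycles.** Let $s$ be a round in which the diagonal is at temperature $0\equiv1$. Put $\Delta=\Phi_s-\Phi_{s+2M}+3b$. By (13),
$$
\Delta\ge b,\qquad\sum_{t=s+1}^{s+2M}W_t^2\le\frac{2\Delta}{R^2}.
$$
Apply Theorem 1 to the iterates of rounds $s+M,\dots,s+2M$, whose temperatures are $0,1/M,\dots,1$. By (4) and the definition of $b$,
$$
(\bar L+R)^2\lesssim\frac{M\Delta}{R^2},\qquad\sum_{j=0}^M\epsilon_j^2\le2R^4\sum_{t=s+1}^{s+2M}W_t^2+2(M+1)\eta^2\lesssim R^2\Delta .
$$
Hence $\epsilon_M^2+B\lesssim R^3\Delta$. Theorem 1 and (1) give $\Phi_{s+2M}\le A\Delta$ with $A=CR^5\ge1$. Equivalently,
$$
\Phi_{s+2M}\le\frac A{1+A}(\Phi_s+3b).
$$
Iteration yields $\Phi_{s+2kM}\le e^{-k/(1+A)}\Phi_s+3Ab$.

The diagonal first reaches temperature $0$ in a round $s<M$. By (13), its loss up to then is at most $F^{(0)}+b$, which settles the case $t<s$. For $t\ge s$, take $k=\lfloor(t-s)/(2M)\rfloor\ge t/(2M)-3/2$. The remaining rounds add at most $2b$ to the loss. Since $Ab\lesssim R^9/M+R^3M\eta^2$, the theorem follows. ∎

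### A.5 Proposition 1

Initially $h\le2$, and so $F_1(\rho^{(0)})\le\log2$. We first show that exact steps preserve $h\le2$. This is a standard maximum principle (see Santambrogio, 2015).

Let $G'$ and $G$ be the old and new samples, and let $h$ be the new ratio. Suppose that $S=\{h>2\}$ has positive measure. Then $\Pr(G\in S)>2\pi_1(S)\ge\Pr(G'\in S)$, so the event $E=\{G\in S,\ G'\notin S\}$ has positive probability. On $E$, return $G$ to $G'$ with probability $\tau$. This does not increase the transport cost. The loss is finite and convex in $\tau$, with right derivative at zero equal to
$$
\mathbf E\big[1_E\{f'(h(G'))-f'(h(G))\}\big]<0 .
$$
This contradicts minimality over laws.

Minimality also gives $\sum_tW_t^2\le2\gamma\log2$. A sample that crosses zero from the right either moves by at least $R/2$ or starts in $[0,R/2)$. The second event has probability at most $2\pi_1([0,R/2))\le2e^{-R^2/8}$. By Markov's inequality,
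$$
\rho^{(t)}((-\infty,0))\le e^{-R^2/2}+\frac{8\log2}{R^4}+2te^{-R^2/8}<\frac16
$$
for $R\ge7$ and $t\le e^{R^2/8}/20$. Since $\pi_1((-\infty,0))=1/2$, the claim follows. ∎

### A.6 Proposition 2

(i) Put $a=\min(\alpha,1-\alpha)$. The variable $Q^\alpha$ takes the values $\pm R$ and $\pm(1-2a)R$ with probability $1/4$ each, counted with multiplicity. Let $E=\{Q^\alpha>0\}$ if $a\le1/3$, and $E=\{Q^\alpha=R\}$ otherwise. Then $\Pr(E)\in\{1/4,1/2\}$, and the values of $Q^\alpha$ on $E$ exceed all others by at least $2R/3$. Thresholding $Y_\alpha$ at the middle of this gap identifies $E$, with both conditional error probabilities at most $\vartheta=e^{-R^2/18}$.

Let $\rho$ be the law of $Y_\alpha$ given $E$. Then $d_{\rm TV}(\rho,\pi_\alpha)\ge1/2-2\vartheta\ge1/3$. Moreover,
$$
|(\log h)'(y)|=\big|\mathbf E[Q^\alpha\mid Y_\alpha=y,E]-\mathbf E[Q^\alpha\mid Y_\alpha=y]\big|\le2R\Pr(E^c\mid Y_\alpha=y).
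$$
By (2),
$$
\epsilon_\alpha(\rho)^2\le\frac{4R^2}{\Pr(E)}\,\mathbf E\big[\Pr(E\mid Y_\alpha)\Pr(E^c\mid Y_\alpha)\big]\le16R^2\vartheta ,
$$
because the expectation is at most the error probability of any test for $E$.

(ii) Let $X\sim p_X$ and $G=R-k(a)(R-X)+\xi$. Take $k(a)=a$ for $a\le1/3$ and $k(a)=0$ for $a\ge1/3+\delta$, with linear interpolation in between. Then
$$
L^2=2R^2\Big(\frac23+\frac2{9\delta}\Big)\le\frac{R^2}{\delta}.
$$
Outside two intervals of total length $2\delta$, and in particular at $\alpha=1$, the law $\rho_\alpha$ is the one in (i). On those intervals, both $\rho_\alpha$ and $\pi_\alpha$ are Gaussian mixtures with centers in $[-R,R]$, so $\epsilon_\alpha(\rho_\alpha)\le2R$ by (2). Hence $\mathcal E^2\le8R^2\delta+16R^2\vartheta\le25R^2\delta$. ∎
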